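# Near-Optimal Peer Selection for Decentralized Learning on Every Bandwidth Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandwidth-aware decentralized learning, each worker talks to one peer at a time, and a coordinator chooses the peers from a matrix of link speeds. Existing selection rules are heuristics or optimize a gossip matrix, and it has not been known how fast training can be. We determine the minimax communication time of smooth non-convex learning in this setting, for every bandwidth matrix and up to logarithmic factors. 1) The time per unit of gradient-descent progress is an explicit network parameter $\theta$, which weighs the cost of connecting groups of workers against the error of sampling them. 2) A polynomial-time selection rule attains $\theta$. With $n$ workers, $\theta$ can be of order $n$ times smaller than the time of an optimally routed all-reduce. 3) In high dimension no algorithm is substantially faster, even with arbitrary compression, arbitrary local steps and data-dependent peer selection.

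## I. Introduction

In distributed learning, a set $V$ of $n\ge2$ workers minimizes
$$f(x)=\frac1n\sum_{i\in V}f_i(x),\qquad x\in\mathbb R^N,$$
where only worker $i$ can access $f_i$. Suppose that each $f_i$ is $L$-smooth and $f(0)-\inf f\le\Delta$. Parallel stochastic gradient descent (PSGD) with large batches reaches gradient norm $\varepsilon$ in $O(\Lambda)$ steps, where
$$\Lambda=L\Delta/\varepsilon^2 .$$
Each step averages a vector over all workers, which is slow on a wide-area network.

Tang, Shi and Chu [1] measured large differences in speed between such links and proposed SAPS-PSGD. A lightweight coordinator knows the bandwidth matrix $B$ and matches each worker with a single peer. Matched workers exchange a small block of coordinates. Their experiments compare communication times, but their theorem counts iterations and does not involve $B$. This leaves the underlying question open. *Given $B$, what is the shortest possible communication time, and which peers should be selected to achieve it?*

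Existing optimality results do not answer it. Those for gossip [2], [3] count rounds in which all neighbors exchange whole vectors. Tyurin [4] accounts for bandwidth and shows that an optimally routed all-reduce is near-optimal for heterogeneous data. In that model all links work simultaneously, so there are no peers to select. Its lower bound also assumes smoothness only of $f$, and covers zero-respecting methods with data-independent sparsifiers.

To state our answer, let $\tau_{ij}=N/B_{ij}$ be the time needed to send $N$ bits over link $ij$. An *allocation* $y\ge0$ assigns traffic to the links, in units of $N$ bits. Its loads are
$$\operatorname{load}_i(y)=\sum_j\tau_{ij}y_{ij},\qquad \operatorname{load}(y)=\max_i\operatorname{load}_i(y).$$
Write $y(\partial U)$ for the traffic on links with exactly one end in $U$. We say that $y$ *connects* $S\subseteq V$ if $y(\partial U)\ge1$ for every $U$ that splits $S$. The *connection time* of $S$ is
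$$T(S)=\min\{\operatorname{load}(y): y\text{ connects }S\}.$$
Thus $T(V)$ is, up to constants and the word size, the time of an optimally routed all-reduce.

Let $\mathcal U$ be a family of $p$ disjoint nonempty groups of workers, all of the same size. Let $\alpha(\mathcal U)$ be the fraction of workers they contain. Let $T_q(\mathcal U)$ be the minimum of $T(S)$ over sets $S$ that meet at least $q$ groups. Define
$$\boxed{\ \theta=\max_{\mathcal U}\ \max_{2\le q\le p/2+1}\ \frac{\alpha(\mathcal U)\,T_q(\mathcal U)}{\sqrt q}\ }\tag{1}$$
Hearing from $q$ groups takes time $T_q(\mathcal U)$. Hearing from fewer can leave an error of order $\alpha(\mathcal U)/\sqrt q$ in an average of unit vectors.

We prove that, for small $\varepsilon$ and large $N$, the minimax communication time is $\tilde\Theta(\theta\Lambda)$ **on every bandwidth matrix**. The contributions are the following.

- We show that stratified uniform sampling estimates any average to relative error $\delta$ in time $\tilde O(\theta/\delta)$. The strata and the routes are computed by linear programming (Theorem 1).
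- We build on it a single-peer method, STRAPS (stratified peer selection), with communication time $\tilde O(\theta\Lambda)$. It needs no bound on data heterogeneity (Theorem 2).
- We prove a lower bound $\Omega(\theta\Lambda/\log^3n)$ for randomized algorithms whose messages are arbitrary bit strings (Theorem 3).

Section II describes the method and Section III proves the theorems. Section IV evaluates $\theta$ on concrete networks. Section V discusses earlier work, and Section VI concludes.

## II. Algorithm

Throughout, $m=\lfloor\log_2n\rfloor+1$.

### A. Architecture Overview

The matrix $B$ is symmetric and fixed. The pairs with $B_{ij}>0$ are the links, and they form a connected graph. Sending one bit over $ij$ occupies both workers for $1/B_{ij}$ seconds. A worker takes part in at most one transmission at a time, so the active links always form a matching. Allowing both directions at once would change times by at most a factor of two. As in the comparison of [1], only communication time is charged.

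**Coordinator.** The coordinator announces the schedule and a random seed. It never handles a model. It also fixes a *root* $r$, the center of a smallest-radius ball that contains at least $n/8$ workers, in the metric
$$\rho(i,j)=T(\{i,j\}).$$
This is a metric because $T$ is monotone and $T(S\cup S')\le T(S)+T(S')$ whenever $S$ and $S'$ intersect.

**Worker.** The root holds the iterate. The other workers evaluate gradients on request and relay packets. In Algorithm 1, accurate and expensive averages are taken rarely, while rough and cheap ones are taken often.

> **Algorithm 1: STRAPS.** Start at $x^0=0$. For $k=0,\dots,K-1$:
>
> 1. If $2^m$ divides $k$, aggregate $g^k=\frac1n\sum_i\nabla f_i(x^k)$.
> 2. Otherwise let $2^\ell$ be the largest power of two dividing $k$, and put $k'=k-2^\ell$. Draw fresh weights $a$ from Algorithm 2 with $\delta=2^{-\ell}$, and aggregate
> $$g^k=g^{k'}+\sum_ia_i\big(\nabla f_i(x^k)-\nabla f_i(x^{k'})\big).$$
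> 3. Set $x^{k+1}=x^k-\gamma g^k/\|g^k\|$, with no move if $g^k=0$.
>
> Output one of $x^0,\dots,x^{K-1}$ uniformly at random.

### B. Sparsified Aggregation

Shared masks divide a vector into blocks, and each block follows its own tree. We use one published fact. If $y$ connects $S$, one can find in polynomial time a distribution on trees containing $S$ in which each link $e$ appears with probability at most $2y_e$. This is the factor-two bound for the Steiner cut relaxation [5], combined with the decomposition theorem of [6].

**Lemma 1.** *Let $N\ge2n^3$ and $r\in S$. In time $32\omega T(S)$, the root can broadcast a vector of $\omega$-bit entries to $S$. In the same time it can receive the sum, modulo $2^\omega$, of such vectors held by $S$.*

*Proof.* Take the distribution for an optimal $y$. By Carathéodory's theorem, it may be taken to have at most $n^2$ trees. Discard those of probability below $1/(2n^2)$ and renormalize. Link $e$ now has probability at most $4y_e$. Give a tree of probability $P$ a total of $n$ blocks, each with at most $\lceil PN/n\rceil\le2PN/n$ coordinates.

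In one *frame*, every edge of every tree carries one block. Each worker is busy for at most $8\omega T(S)/n$ seconds. Start a pending transmission whenever both its ends are idle. A transmission waits only while one of its ends is busy, so the frame lasts at most $16\omega T(S)/n$. The trees have depth below $n$, so $2n$ frames suffice to pipeline either operation. ∎

### C. Peer Selection

A random sample must be connected to the root without overloading any worker. We let each sampled worker spread its traffic over many others, and let a shared allocation do the rest.

Let $X\subseteq W\subseteq V$, let $h\ge1$ be a *scale*, and put $\beta=|W|/h$. For each $i\in X$ introduce a variable $\lambda_i\in[0,1]$ and a flow of value $\lambda_i$ from $i$ into $X$. Each member of $X$, including $i$, may absorb at most $\lambda_i/(2\beta)$ of this flow. Let $y_i$ be its traffic. The *spreading program* is
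$$\min t\quad\text{s.t.}\quad \operatorname{load}(y_i)\le t\ \ (i\in X),\quad \operatorname{load}\Big(\sum_iy_i\Big)\le\beta t,\quad \sum_i(1-\lambda_i)\le\frac{|W|}{4m}.\tag{2}$$
It is a linear program of polynomial size.

> **Algorithm 2: peer selection with accuracy $\delta$.**
>
> *Preprocessing.* Let $W$ be $V$ without the $\lfloor\delta n/2\rfloor$ workers farthest from $r$. While $W\neq\emptyset$:
>
> 1. Put $\alpha=|W|/n$ and $X_{1/2}=W$. Let $k$ be the least power of two with $k\ge\max\{1,4m\alpha^2/\delta^2\}$.
> 2. For $h=1,2,4,\dots,k$, apply the first case that holds.
>    - If $h>|W|$, put $X_h=X_{h/2}$ and $y_i^h=0$.
>    - If $h\le64m^2$, put $X_h=X_{h/2}$ and let $y_i^h$ be an optimal allocation connecting $\{i,r\}$.
>    - Otherwise solve (2) with $X=X_{h/2}$. Put $X_h=\{i:\lambda_i\ge1/2\}$ and $y_i^h=4y_i$.
>
>    Set $\bar y^h=\frac h{|W|}\sum_{i\in X_h}y_i^h$.
> 3. Record $X_k$ as a *stratum* with sample size $k$, and replace $W$ by $W\setminus X_k$.
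>
> Let $\hat t$ be the largest load of any $y_i^h$ or $\bar y^h$.
>
> *Sampling.* From each stratum draw $k$ independent uniform workers. Each draw adds $|X_k|/(nk)$ to that worker's weight $a_i$, which starts at zero. Form
> $$y=\sum_{\text{strata}}\Big(2\sum_h\bar y^h+\sum_{\text{draws }i}y_i^k\Big).$$
> Return $a$ if $\operatorname{load}(y)\le14m^2\hat t$, and return $0$ otherwise.

### D. Communication Complexity Analysis

Table I compares $\theta$ with two familiar quantities. Neither of them determines it. The entries are derived in Section IV.

**Table I.** Times up to constant factors.

| Network | Largest $\rho(i,j)$ | All-reduce $T(V)$ | $\theta$ |
|---|---|---|---|
| All pairs linked at $\tau$ | $\tau$ | $\tau$ | $\tau$ |
| The same, with one worker's links slowed to $\tau'$ | $\tau'$ | $\tau'$ | $\tau+\tau'/n$ |
| Star with links $\tau$ | $\tau$ | $n\tau$ | $\sqrt n\,\tau$ |
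| Star, with all other pairs linked at $\tau'\in[\tau,n\tau]$ | $\tau$ | $\tau'$ | $\sqrt{\tau\tau'}$ |

## III. Convergence Analysis

We use the following notation.

- $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$ is the $\ell_1$ norm.
- $c$ and $C$ are positive absolute constants that may change between occurrences.
- For prices $\pi\in\mathbb R^V_{\ge0}$, link $ij$ has length $\tau_{ij}(\pi_i+\pi_j)$. The resulting shortest-path distance is $\operatorname{dist}_\pi$.

### A. Assumptions

1. Every $f_i$ has an $L$-Lipschitz gradient.
2. $f(0)-\inf f\le\Delta$.
3. Worker $i$ can draw independent unbiased estimates of $\nabla f_i(x)$ with variance at most $\sigma^2$.

Some worker must output $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$.

### B. Useful Facts

The first two facts are the standard moat-packing [5] and ball-growing [7] arguments. We need the second with a different metric at each center.

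**Lemma 2.** *If $|S|\ge2$ and the members of $S$ are pairwise at $\operatorname{dist}_\pi$ at least $R$, then $\|\pi\|_1T(S)\ge|S|R/2$.*

*Proof.* Let $y$ be optimal for $S$. For $s\in S$ put $\phi_s=(R/2-\operatorname{dist}_\pi(s,\cdot))^+$. Every ball around $s$ of radius below $R/2$ splits $S$. Integrating over the radius gives
$$\sum_{ij}y_{ij}|\phi_s(i)-\phi_s(j)|\ge R/2.$$
The $\phi_s$ have disjoint supports. By the triangle inequality, $\sum_s|\phi_s(i)-\phi_s(j)|$ is at most the length of $ij$. Hence $|S|R/2\le\sum_i\pi_i\operatorname{load}_i(y)\le\|\pi\|_1T(S)$. ∎

**Lemma 3.** *Let $Y\subseteq V$ and $R>0$, and let each $i\in Y$ have its own pseudometric $d_i$. There are disjoint groups $U_1,U_2,\ldots\subseteq Y$, with centers $i_1,i_2,\ldots\in Y$, that cover at least half of $Y$ and have the following property. In $d_{i_l}$, the group $U_l$ lies within $(m-1)R$ of $i_l$ and is at distance more than $R$ from every later group.*

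*Proof.* Pick a remaining worker $i$, and let $Q_j$ be the set of remaining workers within $jR$ of it in $d_i$. Since $2^m>n$, some $j\le m-1$ has $|Q_{j+1}|\le2|Q_j|$. Make $Q_j$ a group, delete $Q_{j+1}$, and repeat. ∎

**Lemma 4.** *The $k$-th farthest worker from $r$ is at distance at most $16m\theta n/k$.*

*Proof.* By (1) with $p=q=2$, any two sets of at least $u$ workers are within distance $\theta n/u$ of each other.

Let $Q$ be the ball defining $r$, and let $t_0$ be its radius. If $t_0>0$, apply Lemma 3 to $V$ with the metric $\rho$ and $R=t_0/m$. By minimality of $t_0$, every group has fewer than $n/8$ members. The groups can therefore be merged into two sets of at least $n/8$ workers each, more than $t_0/m$ apart. Hence $t_0\le8m\theta$.

Both $Q$ and the set of the $k$ farthest workers have at least $k/8$ members. So one of those $k$ workers is within $t_0+8\theta n/k\le16m\theta n/k$ of $r$. ∎

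### C. Peer Selection Analysis

The next lemma is the main step. It turns a dual obstruction to (2) into a family of groups that would contradict (1).

**Lemma 5.** *Let $h>64m^2$, $|X|\ge|W|/2$ and $\alpha=|W|/n>0$. Then (2) is feasible with*
$$t=512\,m^4\,\theta\sqrt h/\alpha .$$

*Proof.* Let $Z$ be the minimum of $\sum_i(1-\lambda_i)$ under the load constraints of (2) with this $t$. Suppose that $Z>|W|/(4m)$.

*Prices.* Take optimal multipliers $\mu\in\mathbb R^V_{\ge0}$ for the joint load constraint and $\mu^i\in\mathbb R^V_{\ge0}$ for the constraint on $y_i$. Let $c_i$ be the least cost, under the lengths of $\mu+\mu^i$, of a unit flow from $i$ into $X$ in which each member absorbs at most $1/(2\beta)$. Such a flow exists because $|X|\ge2\beta$. Linear programming duality gives
$$Z=\sum_{i\in X}\Big(\min\{1,c_i\}-t\|\mu^i\|_1-\frac{\beta t\|\mu\|_1}{|X|}\Big).$$
Each term is at most one. So the set $Y$ of workers with a positive term has $|Y|\ge Z$.

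For $i\in Y$ put $\pi^i=\mu^i/c_i$. Put $\pi=|X|\mu/(\beta t\|\mu\|_1)$, or $\pi=0$ if $\mu=0$. Then
$$\|\pi\|_1\le h/t,\qquad\|\pi^i\|_1\le1/t,\qquad\pi+\pi^i\ge(\mu+\mu^i)/c_i .$$
Under $\pi+\pi^i$, every such unit flow from $i$ therefore costs at least one. It follows that fewer than $2\beta$ members of $X$ are at $\operatorname{dist}_{\pi+\pi^i}$ less than one from $i$. Otherwise an equal split among them, along shortest paths, would cost less.

*Groups.* Apply Lemma 3 to $Y$ with $d_i=\operatorname{dist}_{\pi+\pi^i}$ and $R=1/m$. The groups cover more than $|W|/(8m)$ workers, and each has fewer than $2\beta$ members. Sort them into the $m$ size ranges $[2^j,2^{j+1})$. Keep the range that covers the most workers, and trim its groups to size $2^j$. This gives a family $\mathcal U$ of $p$ equal groups with
$$\alpha(\mathcal U)>\frac{\alpha}{16m^2},\qquad p>\frac{|W|}{16m^2\cdot2\beta}=\frac h{32m^2}.$$
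Let $q=\lfloor h/(64m^2)\rfloor+1$. Then $2\le q\le p/2+1$ and $q\le h$.

*Connection time.* Let $S$ consist of one worker from each of any $q$ groups. Add to $\pi$ the private prices $\pi^i$ of the centers of *these $q$ groups only*. The sum $\pi'$ satisfies $\|\pi'\|_1\le(h+q)/t\le2h/t$. Any two members of $S$ are more than $1/m$ apart in the metric of the earlier group, and hence in $\operatorname{dist}_{\pi'}$. Lemma 2 gives $T(S)\ge tq/(4mh)$.

Since $S$ was arbitrary, (1) yields
$$\theta>\frac{\alpha}{16m^2}\cdot\frac{t\sqrt q}{4mh}>\frac{\alpha t}{512m^4\sqrt h}=\theta,$$
a contradiction. ∎

**Theorem 1.** *Let $1/(2n)\le\delta\le1$. Algorithm 2 runs in polynomial time and returns weights $a\ge0$ with $\sum_ia_i\le1$. For all fixed vectors $G_1,\dots,G_n$,*
$$\mathbb E\Big\|\sum_ia_iG_i-\frac1n\sum_iG_i\Big\|^2\le\delta^2\max_i\|G_i\|^2 .$$
*Every outcome satisfies $T(\operatorname{supp}a\cup\{r\})\le Cm^{6.5}\theta/\delta$. In particular, $T(V)\le Cm^{6.5}n\theta$.*

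*Proof.* *Sizes and loads.* At most $m$ scales have $h\le|W|$. Each removes at most $|W|/(2m)$ workers, by the last constraint of (2). Hence $|X_h|\ge|W|/2$ throughout, and there are at most $m$ strata. Sample sizes are $O(mn^2)$, so the running time is polynomial.

By Lemma 4, every retained worker is within $32m\theta/\delta$ of $r$. The scales $h\le64m^2$ thus have loads $O(m^3\theta/\delta)$. At larger scales $h\le k<8m\alpha^2/\delta^2$, and Lemma 5 bounds the loads by $O(m^{4.5}\theta/\delta)$. So $14m^2\hat t\le Cm^{6.5}\theta/\delta$.

*Connectivity.* Let $r\notin U$. At every scale,
$$i\in U\cap X_h\ \text{ and }\ |U\cap X_{h/2}|\le|W|/h\quad\Longrightarrow\quad y_i^h(\partial U)\ge1.\tag{3}$$
In the first case of the algorithm the premise is impossible. In the second, $U$ splits $\{i,r\}$. In the third, at most half of the flow from $i$ is absorbed in $U$, so $y_i(\partial U)\ge1/4$.

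Now let $U$ contain a drawn worker $i$. In its stratum, take the largest scale $h\le k$ with $|U\cap X_{h/2}|\le|W|/h$. The scale $h=1$ always qualifies. If $h=k$, then (3) applies to $y_i^k$. Otherwise $|U\cap X_h|>|W|/(2h)$, and summing (3) over these workers gives $2\bar y^h(\partial U)\ge1$. Thus $y$ connects $\operatorname{supp}a\cup\{r\}$, which proves the bound on the connection time.

*Overload.* The deterministic part of $y$ has load at most $2m^2\hat t$. At any worker, the load of the random part is a sum of independent terms in $[0,\hat t]$. Its mean is at most $2m\hat t$, because $|X_k|\ge|W|/2$ in each stratum. By Chernoff's bound it exceeds $12m\hat t$ with probability at most $2^{-12m}$. So the final test fails with probability at most $n^{-11}\le\delta^2/2$.

*Error.* Normalize so that $\|G_i\|\le1$. Before the final test, the bias comes only from the omitted workers and is at most $\delta/2$. Each stratum adds variance at most $\alpha^2/k\le\delta^2/(4m)$. The mean squared error is thus at most $\delta^2/2$, and the test adds at most $\delta^2/2$.

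Finally, take $\delta=1/(2n)$ and orthonormal $G_i$. Any outcome that omits a worker has error at least $1/n$. So some outcome has support $V$, which gives the bound on $T(V)$. ∎

### D. Convergence Analysis

**Theorem 2.** *Let $\Lambda\ge n$ and $N\ge2n^3$. Run STRAPS with $\gamma=\varepsilon/(14mL)$, $K=\lceil28m\Lambda\rceil$ and local batches of size $\lceil 1+Cm^2\sigma^2/\varepsilon^2\rceil$. Then $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$, and the communication time is at most*
$$C\,m^9\log(N\Lambda)\cdot\theta\Lambda .$$

*Proof.* *Precision.* The root sends the required iterates rounded to multiples of $c\gamma/\sqrt N$. Workers round their weighted contributions to multiples of $cL\gamma/(n\sqrt N)$. The weights sum to at most one, so rounding and gradient noise change an aggregate by at most $L\gamma/3$ in expectation.

Every exact aggregate has norm at most $R=\sqrt{2L\Delta}+L\gamma K$. Compute sums modulo a range $[-R',R')$ with $R'\ge2R$. A coordinate wraps around only if its error is already at least $R'/2$, so wrapping at most triples the error. Thus $\omega=O(\log(N\Lambda))$ bits per coordinate suffice, and each aggregation adds expected error at most $L\gamma$.

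*Descent.* Let $e^k=g^k-\nabla f(x^k)$. Unrolling step 2 expresses $g^k$ as one full average plus at most one correction for each $\ell<m$. At level $\ell$, the gradient differences have norm at most $2^\ell L\gamma$. Conditionally on the past, Theorem 1 bounds the expected sampling error of that correction by $L\gamma$. Hence $\mathbb E\|e^k\|\le(2m+1)L\gamma$. Smoothness gives
$$f(x^{k+1})\le f(x^k)-\gamma\|\nabla f(x^k)\|+2\gamma\|e^k\|+L\gamma^2/2 .$$
Summing over $k$, we obtain
$$\mathbb E\|\nabla f(\hat x)\|\le\frac\Delta{\gamma K}+(4m+2.5)L\gamma\le\varepsilon .$$

*Time.* Regard the full average as level $m$. Level $\ell$ is used $O(K2^{-\ell})$ times. By Lemma 1 and Theorem 1, each use costs $O(\omega m^{6.5}2^\ell\theta)$. The total over all levels is $O(\omega m^{8.5}\theta\Lambda)$. ∎

### E. Lower Bound

We now allow a much larger class of algorithms.

- Workers run arbitrary randomized programs and send arbitrary bits.
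- Each worker may query the exact value and gradient of its function at up to $2^b$ arbitrary points.
- Workers may write up to $b$ bits in total to an instantaneous public control channel.
- The schedule may be any valid function of the shared randomness and the control transcript.

The last two items permit data-dependent peer selection. Some limit on control traffic is necessary, since otherwise the coordinator would be a free parameter server.

Fix $(\mathcal U,q)$ attaining (1), with $p$ groups and $\alpha=\alpha(\mathcal U)$. Put
$$s=\alpha\sqrt{1/q+1/p},\qquad\text{so that}\quad 1/n\le\alpha/\sqrt q\le s\le1 .$$
The hard function has $J$ stages. Finishing a stage requires $m$ secret vectors, called *keys*, to be found in sequence. Each key is the average of shares held by the groups. All stages reuse the same coordinates for their keys, so every key has dimension of order $N/m$, however large $J$ is.

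**Secrets.** Let $d=\lfloor N/(2m)\rfloor$ and $d'=\lfloor N/(2J)\rfloor$. Independently for each $j\le J$ and $a\le m$, draw independent $\xi_0,\dots,\xi_p\sim\mathcal N(0,I_d/d)$. A worker $i$ in group $l$ has the share
$$u^i_{j,a}=(\xi_0/\sqrt q+\xi_l)/s .$$
Workers outside the groups have share zero. The key is $v_{j,a}=\frac1n\sum_iu^i_{j,a}$, which has law $\mathcal N(0,I_d/d)$.

Also draw independent $w_j\sim\mathcal N(0,I_{d'}/d')$, and put $u^i_{j,m+1}=v_{j,m+1}=w_j$. Call the secrets *regular* if all the vectors $\xi$, $v$ and $w$ have norm at most $3/2$.

**Lemma 6.** *Given its shares in at most $q-1$ groups, a key lies in any fixed ball of radius $1/16$ with probability at most $2^{-d}$. The vector $w_j$ lies in such a ball with probability at most $2^{-d'}$.*

*Proof.* Given these shares, each coordinate of $\xi_0$ has variance at least $1/(2d)$. At least $p/2$ groups are unseen. So the key is conditionally an isotropic Gaussian, with coordinate variance at least
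$$\frac{\alpha^2}{s^2}\cdot\frac1{4q}\cdot\frac1{2d}\ge\frac1{16d}.$$
Its density is at most $(16d/2\pi)^{d/2}$, and the ball has volume at most $(2\pi e/d)^{d/2}16^{-d}$. The product is $(e/16)^{d/2}\le2^{-d}$. The same computation applies to $w_j$. ∎

**Functions.** Split $x$ into blocks $z_1,\dots,z_m\in\mathbb R^d$, blocks $x_1,\dots,x_J\in\mathbb R^{d'}$, and unused coordinates. Fix three radial $C^2$ maps whose first two derivatives are bounded independently of the dimension.

- $\chi$ takes values in $[0,1]$ and is nonincreasing in the radius. It equals $1$ up to radius $1/128$ and $0$ from radius $1/16$. It has $\|\nabla\chi\|\ge1$ at radii in $[1/64,1/32]$.
- $\Gamma$ takes values in $[0,1]$. It equals $1$ up to radius $1/64$ and $0$ from radius $1/32$.
- $\varphi$ is vector-valued and $1$-Lipschitz. It has $\|\varphi\|\le3$, and $\varphi(z)=z$ for $\|z\|\le2$.

Put $\chi_{j,0}=1$ and $\chi_{j,a}=\chi(z_a-v_{j,a})$ for $1\le a\le m$. Within stage $j$, write $z_{m+1}$ for $x_j$. Define
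$$P^i_j=-\sum_{a=0}^m\chi_{j,a}\big(5+\langle u^i_{j,a+1},\varphi(z_{a+1})\rangle\big),\qquad P^i_{J+1}=0 .$$
With $\Gamma_0=1$ and $\Gamma_j=\Gamma(x_j-w_j)$, let $\eta_j=\Gamma_j\prod_{l>j}(1-\Gamma_l)$. Set
$$H_i=\sum_{j=0}^J\eta_jP^i_{j+1},\qquad F_i=\frac12\|x\|^2-A\sum_{j=1}^J\chi(x_j-w_j)+H_i,$$
where $A$ is a sufficiently large absolute constant times $m$. Let $P_j$, $H$ and $F$ be the averages over $i$. They are given by the same formulas with $v$ in place of $u^i$.

**Lemma 7.** *For regular secrets:*

1. *$F_i$ is $(Cm/s)$-smooth, and $\|\nabla F_i-\nabla F\|\le Cm/s$.*
2. *$F(0)-\inf F\le CmJ$.*
3. *If $\|x_J-w_J\|>1/16$, then $\|\nabla F(x)\|>1/128$.*

*Proof.* 1) First consider $\Phi=\sum_j\eta_jc_j$ with constants $|c_j|\le1$. Toss independent coins with success probabilities $\Gamma_1,\dots,\Gamma_J$. Then $\eta_j$ is the probability that the last success is $j$, with $j=0$ meaning none. The function $\Phi$ is multilinear in the $\Gamma_l$. For $l<l'$, its partial derivatives in these variables satisfy
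$$|\partial_l\Phi|\le2\prod_{k>l}(1-\Gamma_k),\qquad|\partial_l\partial_{l'}\Phi|\le2\prod_{k>l,\ k\ne l'}(1-\Gamma_k).$$
Since $\Gamma$ is nonnegative with bounded Hessian, $\|\nabla\Gamma_l\|^2\le C\Gamma_l$. Hence $\|\nabla\Phi\|^2$ is at most $C$ times the probability of at least one success. The off-diagonal blocks of $\nabla^2\Phi$ have total squared Frobenius norm at most $C$ times the probability of at least two successes. The diagonal blocks $\partial_l\Phi\,\nabla^2\Gamma_l$ are bounded. So $\nabla\Phi$ and $\nabla^2\Phi$ are bounded in norm by an absolute constant.

The value, gradient and Hessian of every $P^i_j$ are bounded by $Cm/s$. Apply the product rule, using the preceding bound with $c_j$ proportional to the values or the directional derivatives of $P^i_{j+1}$. This bounds $\nabla H_i$ and $\nabla^2H_i$ by $Cm/s$, which proves 1). The same argument gives $\|\nabla H\|\le C_1m$ for an absolute constant $C_1$. We take $A\ge C_1m+3$.

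2) Every bracket $5+\langle v,\varphi\rangle$ lies in $[1/2,19/2]$. So $F(0)\le0$ and $F\ge-AJ-10(m+1)$.

3) Suppose that some $\|x_j-w_j\|$ lies in $[1/64,1/32]$. Then $\|\nabla_{x_j}F\|\ge A-2-C_1m\ge1$.

Otherwise every $\Gamma_j$ is locally constant, equal to $0$ or $1$, and $\Gamma_J=0$. Let $j-1$ be the last index with value $1$. Near $x$ we have $H=P_j$. Let $a\le m+1$ be the first index with $\|z_a-v_{j,a}\|>1/128$. It exists because $\Gamma_j=0$. Then $\chi_{j,a-1}=1$, and
$$\nabla_{z_a}F=z_a-D\varphi(z_a)^\top v_{j,a}-\kappa\nabla\chi(z_a-v_{j,a})\quad\text{for some }\kappa\ge0 .$$
If $\|z_a\|\le2$, this equals $z_a-v_{j,a}$ times a scalar that is at least one. If $\|z_a\|>2$, the last term vanishes and the norm exceeds $1/2$. ∎

Next we bound how far a sequence of keys can travel in a short time. Consider a time window, and let $y_{ij}$ now denote the number of bits sent over $ij$ entirely within it. Put two workers in the same *class* if every cut separating them carries more than $d/12$ bits. This is an equivalence relation.

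Let $V_0=V$. For $a=1,\dots,m$, call $U$ *$a$-sealed* if $y(\partial U)\le d/2$ and $U\cap V_{a-1}$ lies within one class. Let $V_a$ be the set of workers that belong to no $a$-sealed set. These are the only workers that will be able to find key $a$.

**Lemma 8.** *$V_m=\emptyset$.*

*Proof.* Let $\mathcal X$ and $\mathcal Y$ be the sets of classes that meet $V_{a-1}$ and $V_a$, respectively. Start with the one-cell partition of $V$. While a cell contains two classes of $\mathcal X\cup\mathcal Y$, refine the partition by a cut of at most $d/12$ bits that separates them. Such cuts split no class, and fewer than $|\mathcal X|+|\mathcal Y|$ of them are used.

The boundaries of the final cells therefore total at most $(|\mathcal X|+|\mathcal Y|)d/6$. The cell of a class in $\mathcal Y$ meets $V_{a-1}$ only within that class. It is not $a$-sealed, so its boundary exceeds $d/2$. Thus
$$|\mathcal Y|d/2\le(|\mathcal X|+|\mathcal Y|)d/6,$$
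that is, $|\mathcal Y|\le|\mathcal X|/2$. The claim follows from $2^m>n$. ∎

**Theorem 3.** *Let $\Lambda\ge Cnm^2$ and $N\ge C\Lambda(b+\log\Lambda)$. For every bandwidth matrix and every algorithm in the class above that stops before time*
$$c\,\theta\Lambda/m^3,$$
*there are functions satisfying Assumptions 1 and 2 on which $\|\nabla f(\hat x)\|>2\varepsilon$ with probability at least $3/4$. These functions also satisfy $\|\nabla f_i-\nabla f\|\le Cnm\varepsilon$ everywhere.*

*Proof.* *Scaling.* Let $L_0=Cm/s$ be the smoothness bound of Lemma 7, and put
$$f_i(x)=\frac{(256\varepsilon)^2L_0}L\,F_i\Big(\frac{Lx}{256\varepsilon L_0}\Big),\qquad J=\lfloor cs\Lambda/m^2\rfloor\ge1 .$$
For regular secrets, Lemma 7 gives both assumptions and the heterogeneity bound. Gradients are multiplied by $256\varepsilon$. We work with the unscaled $F_i$ from now on.

Divide time into windows of length $t_w=T_q(\mathcal U)\,d/(24N)$. Since $s\ge\alpha/\sqrt q$, we have $Jt_w\ge c\theta\Lambda/m^3$. In any window, the bit counts multiplied by $12/d$ form an allocation that connects each class. Its load is at most $12Nt_w/d<T_q(\mathcal U)$. Hence **each class meets at most $q-1$ groups**.

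*Fixing the schedule.* Fix the randomness of the algorithm. For each of the $2^b$ control transcripts, consider the protocol in which everyone acts as though that transcript had been written. It is deterministic and has a fixed schedule. The real execution agrees with one of these protocols. We analyze each of them, counting an output as one more query.

*An ideal execution.* In window $j$, let $V_0,\dots,V_m$ be the sets defined above. They depend only on the schedule. Call a query by worker $i$ in this window *premature* if either

- $\|x_l-w_l\|\le1/16$ for some $l\ge j$, or
- $\|z_a-v_{j,a}\|\le1/16$ for some $a\le m$ with $i\notin V_a$.

In the ideal execution, we answer the worker's queries in window $j$ using a modified $F_i$. We replace $\Gamma_l$ and $\chi(x_l-w_l)$ by zero for all $l\ge j$. We also replace $\chi_{j,a}$ by zero whenever $i\notin V_a$. The modified function agrees with $F_i$ near every query that is not premature. So if the ideal execution has no premature query, the true execution is identical to it.

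By Lemma 8, $\chi_{j,m}$ is removed for every worker. The ideal execution through window $j$ is therefore independent of $w_j,\dots,w_J$. By Lemma 6, a premature query of the first kind occurs with probability at most $nJ2^{b+1-d'}$ in total.

For the second kind, fix $j$, $a$ and $i\notin V_a$. Take an $a$-sealed set $U$ containing $i$. Condition on all secrets other than the $\xi$'s of key $(j,a)$, and on the shares of that key held by $U\cap V_{a-1}$. This fixes the ideal execution before window $j$, including any bits in transit when the window opens.

Since $U\cap V_a=\emptyset$, it also fixes the modified functions of all workers in $U$ during window $j$. Their queries are then determined by the at most $d/2$ further bits that enter $U$. So worker $i$'s queries belong to a fixed list of at most $2^{d/2+b+1}$ points.

The shares on which we conditioned lie in one class, and hence in at most $q-1$ groups. By Lemma 6, some point of the list is within $1/16$ of $v_{j,a}$ in block $z_a$ with probability at most $2^{b+1-d/2}$.

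*Union bound.* Over all control transcripts, the probability of a premature query is at most
$$2^{2b+1}nJ\big(2^{-d'}+m2^{-d/2}\big).$$
By Gaussian concentration, the secrets fail to be regular with probability at most $CnmJe^{-\min\{d,d'\}/8}$. The condition on $N$ makes each quantity at most $1/8$.

Outside these events the output is not premature, so Lemma 7 gives $\|\nabla f(\hat x)\|>2\varepsilon$. Averaging over the randomness of the algorithm, some regular choice of secrets has this outcome with probability at least $3/4$. ∎

**Remark.** Theorems 2 and 3 identify the minimax time as $\tilde\Theta(\theta\Lambda)$. STRAPS chooses its peers without looking at the data, and its only lossy compression is fixed-point rounding. In the worst case, data-dependent peers and more elaborate compressors can therefore save only logarithmic factors. A heterogeneity bound $\zeta>0$, as assumed in [1], does not change the answer once $\varepsilon\le c\zeta/(nm)$.

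## IV. Case Study

This section evaluates (1) analytically. We write $\asymp$ for equality up to absolute constants, and consider sets with $|S|\ge2$.

### A. Workers with Different Access Speeds

Let worker $i$ have access time $\tau_i$, with $\tau_1\ge\dots\ge\tau_n$, and let $\tau_{ij}=\max\{\tau_i,\tau_j\}$. A path through $S$ and the cut around its slowest member show that $T(S)\asymp\max_{i\in S}\tau_i$. We claim that
$$\theta\asymp\max_k\frac kn\,\tau_k .$$
For the lower bound, take the $\max\{k,2\}$ slowest workers as singleton groups, with $q=2$.

For the upper bound, let a family cover $k$ workers. Order its groups from fast to slow by their fastest members, and select the fastest member of each of the first $q$. The last $p-q+1\ge p/2$ groups contain only workers at least as slow as those selected. So every selected worker has access time at most $\tau_{\lceil k/2\rceil}$.

This gives the first two rows of Table I. A single worker that is $n$ times slower than the rest slows an all-reduce by a factor of order $n$, but changes $\theta$ only by a constant.

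### B. Federated Learning with Several Servers

Let $\nu$ workers be servers, with negligible access times and negligible link times among themselves. Every other worker $i$ is linked only to the servers, each at time $\tau_i$. Splitting its traffic equally among the servers, and comparing with the client and server loads, gives
$$T(S)\asymp\max_{i\in S}\tau_i+\frac1\nu\sum_{i\in S}\tau_i .$$
The preceding argument, now also with $q=\lfloor k/2\rfloor+1$ in the lower bound, yields
$$\theta\asymp\max_k\frac kn\,\tau_k\Big(1+\frac{\sqrt k}\nu\Big).$$
Thus $\sqrt n$ servers already achieve the order of $\theta$ of a complete peer-to-peer network. One server with identical clients gives the third row of Table I.

### C. A Fast Hub with Slow Direct Links

Let a hub be linked to everyone at time $\tau$, and let all other pairs be linked at time $\tau'\in[\tau,n\tau]$. A star or a path connects $S$ in time $\min\{|S|\tau,2\tau'\}$. Conversely, either some non-hub member of $S$ has half a unit of traffic on slow links, or every such member has half a unit on its link to the hub. Hence $T(S)\asymp\min\{|S|\tau,\tau'\}$, and
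$$\theta\asymp\max_{2\le q\le n/2+1}\frac{\min\{q\tau,\tau'\}}{\sqrt q}\asymp\sqrt{\tau\tau'} .$$
For $\tau'=\sqrt n\,\tau$, this is a factor of order $n^{1/4}$ below the value for the star alone, and the same factor below the value for a complete network of slow links.

## V. Related Work

**Peer selection and compression.** Randomized gossip [8] and decentralized SGD [9] are analyzed through a mixing matrix, as is compressed gossip [10]. SAPS-PSGD [1], MATCHA [11] and throughput-based topology design [12] choose links for a method of this kind. We take the single-peer, bandwidth-aware setting from [1], but optimize over the learning algorithm as well.

**Optimal time under bandwidth constraints.** The closest work is [4], which also aggregates along packed Steiner trees. It includes computation times, which we do not. Its min-cut bound for heterogeneous data does not conflict with Table I, because without smoothness of the individual functions a single slow worker can carry much of the curvature. That paper names the extension of its lower bounds to all compressors and to non-zero-respecting methods as an open direction. Theorem 3 has this generality in our model.

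**Sampling.** Algorithm 1 uses the normalized steps of SPIDER [13] and the nested reference points of SNVRG [14]. Peng, Tang and Jia [15] prove that $\sqrt n\,\Lambda$ oracle calls are necessary for finite sums under individual smoothness. Our shares follow their idea of hiding a direction weakly in many components. Jiang, Rodomanov and Stich [16] assign costs to three kinds of client selection at a central server. In our setting the cost of a sample arises from contention and route sharing in an arbitrary network. Combining individual routes with a shared backbone goes back to Karger and Minkoff [17], who minimize expected total cost. Lemma 5 controls the load at every worker and links it to a statistical obstruction.

**Hard functions.** Chains of hidden directions come from Carmon et al. [18], and smooth indicators of progress from Arjevani et al. [19]. Tyurin [20] makes progress depend on logarithmically many coordinates in order to defeat random sparsification. Our keys instead have dimension of order $N/\log n$ and are reused in place across stages, so counting transcripts handles every encoding. The repeated splitting in Lemma 8 is familiar from approximation algorithms for $k$-cut [21].

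## VI. Conclusion

For single-peer decentralized learning of smooth non-convex objectives in high dimension, the minimax communication time is $\tilde\Theta(\theta L\Delta/\varepsilon^2)$, with $\theta$ given by (1). It is attained by dividing the workers into logarithmically many strata, sampling uniformly within each, and routing masked blocks along trees. The same families of groups that obstruct this sampling obstruct every algorithm.

The logarithmic factors are large and have not been optimized, and we report no experiments. The model has fixed bandwidths and charges nothing for computation or per-message latency. Finding the optimal peers when these costs also matter remains open.
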